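# Event-Based Control with Committed Actuation Schedules: A Tight Worst-Case Price and Limits of Rollout

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case cost of fixing actuation times $h$ steps at a time, as rollout event-based controllers do, in LQG control with a price per control action. Weights and noise covariances are positive definite, the Kalman filter is stationary, and the worst case is over plants of all dimensions. We prove that the largest cost ratio between the best such policy and the unrestricted optimum is $\Theta(h/\log h)$. Relative to policies with actuation rate $r$, the worst-case ratio is bounded for $h\le r^{-1+\varepsilon}$, with $\varepsilon>0$ fixed, and has order $1/r$ for $h\ge r^{-1}\ln(1/r)$. We also give plants on which the rollout algorithm of Nishida and Okano gains at most a constant factor over periodic control, for every horizon and base period, while other policies gain an arbitrarily large factor. These plants have very large dimension, and the upper bounds are existence results.

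## I. Introduction

This paper studies how well a sparse controller can perform when it chooses its actuation times ahead of use. Inputs that are zero most of the time save energy and communication [1], but optimizing their timing is a combinatorial problem. Rollout methods simplify it by selecting a schedule for the next $h$ steps, executing that schedule in full, and only then selecting again [2].

Two lines of work are closest to ours. The first compares event-based policies with periodic ones. For integrators, event-based sampling improves the cost at a given rate by a factor of at most three [3], [4]. For general linear plants with a price per action, Nishida and Okano [5] proved that their rollout algorithm costs at most $1/h$ more than periodic control, and left the choice of $h$ open. Their later paper [6] removes the term $1/h$ and proves strict improvement under additional conditions. These guarantees do not bound the distance from rollout to the optimum. The second line designs predictive triggers, which announce communication in advance [7]. We know of no earlier worst-case characterization of the loss caused by fixing actuation times in advance.

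We give such a characterization, with three consequences for the framework of [5], [6].

1. Commitment for $h$ steps can cost a factor of order $h/\log h$, whatever base policy, terminal cost and feedback law are used. The best committed policy never loses more, in any dimension.
2. The critical horizon is the mean time $1/r$ between actions. Well below it, commitment costs a constant factor. Slightly above it, commitment can be as costly, up to a constant, as acting at every step.
3. No rule for choosing the horizon and the base period makes the algorithm of [5], [6] a constant-factor approximation.

Several ingredients have precedents. That event times carry information is the theme of [8]. Gaussian extremality turns information constraints into linear control laws in [9], and relative entropy yields control lower bounds in [10]. Splitting a Gaussian vector into two standard ones is a standard device. Our example builds on the weakness of bounded quantizers under unbounded noise [11] and on a random variant of superimposed codes [12].

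Section II states the problem, and Section III gives the two constructions. Section IV contains the theorems, Section V specializes them, and Section VI concludes. Proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Time intervals consist of integers. A map between signals is *causal* if its output at time $k$ depends only on inputs at times up to $k$. The constants $C_0,C_1\ge1$ are absolute.

## II. Problem Formulation

As in [5], consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^{n_x}$ and $y_k\in\mathbb R^{n_y}$. The Gaussian initial state $x_0$, of mean $\bar x_0$, and the noises $w_k\sim\mathcal N(0,\Omega_w)$ and $v_k\sim\mathcal N(0,\Omega_v)$ are mutually independent.

A policy $\mu$ chooses $u_k$ and $\delta_k\in\{0,1\}$ as measurable functions of $\mathcal I_k$, the record of $y_0,\dots,y_k$ and past decisions. It must set $u_k=0$ when $\delta_k=0$. Time $k$ is *open* if $\delta_k=1$ and *closed* otherwise. For a price $\theta>0$, the cost is $J=J_c+\theta J_r$, where
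$$J_c=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{k<N}\bigl(x_k^\top Qx_k+u_k^\top Ru_k\bigr),\qquad J_r=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{k<N}\delta_k .$$

**Assumption 1.** $(A,B)$ is controllable, $(A,C)$ is observable, and $Q,R,\Omega_w,\Omega_v\succ0$. The covariance of $x_0$ solves the filtering Riccati equation, so the Kalman filter is stationary.

An *instance* is a choice of such data, of any dimension, together with $\theta$. Under every policy, the estimate $\hat x_k$ has the standard innovation form
$$\hat x_0=\bar x_0+\bar Gg_0,\qquad \hat x_k=A\hat x_{k-1}+Bu_{k-1}+\bar Gg_k. \tag{1}$$
Here the $g_k\sim\mathcal N(0,I_{n_y})$ are independent and $\sigma(\mathcal I_k)=\sigma(g_0,\dots,g_k)$. With $\Sigma$ the error covariance, $\mathbb E\,x_k^\top Qx_k=\mathbb E\,\hat x_k^\top Q\hat x_k+\operatorname{tr}(Q\Sigma)$.

The intervals $[\ell h,(\ell+1)h)$ are called *blocks*. A policy is *$h$-committed* if its values of $\delta_k$ on each block are functions of $\mathcal I_{\ell h}$. Its inputs may use current measurements in any way. Let $J_h^*$ be the infimum of $J$ over these policies, so that $J^*=J_1^*$ is the unrestricted optimum. The *price of commitment* and its rate-dependent version are
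$$\Gamma(h)=\sup_{\text{instances}}\frac{J_h^*}{J^*},\qquad \Gamma(h,r)=\sup_{\text{instances}}\ \sup_{\mu:\,J_r(\mu)\le r}\frac{J_h^*}{J_c(\mu)+\theta r}.$$
Opening every time while keeping the inputs of $\mu$ gives
$$J_h^*\le J_c(\mu)+\theta. \tag{2}$$
Hence $\Gamma(h,r)\le1/r$ for $0<r\le1$.

The rollout policy $\mu^{\rm ro}_{h,p}$ of [5], [6] is defined when $p$ divides $h$. Let $x^\top\tilde P_px$ be the optimal noise-free infinite-horizon quadratic cost when inputs are allowed at times $0,p,2p,\dots$. At the start of each block, rollout selects one of the $2^h$ schedules. It then applies to $\hat x_k$ the LQ gains for that schedule with terminal weight $\tilde P_p$. In particular, rollout is $h$-committed.

## III. Proposed Constructions

Section III-A builds a plant that punishes commitment. Section III-B converts an arbitrary policy into a committed one.

### A. A Plant That Punishes Commitment

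The plant has an unstable mode with two inputs. One needs only a single open time. The other needs a long run of open times. The cost requires the input history to be expressed afterwards through a codebook, which allows much larger values for the second input than for the first. A committed policy that acts rarely cannot use the second input promptly after a large disturbance. By the time it can, the disturbance has outgrown the codebook.

Fix integers $2\le\lambda\le s$ and put
$$a=\lambda^{1/s},\qquad H=2\lceil 8s\ln s/\ln\lambda\rceil .$$
Then
$$1<a<2,\qquad \sum_{i\ge0}a^{-i}\le2s,\qquad a^{H/2}\ge s^8,\qquad H\le\frac{17s\ln s}{\ln\lambda}. \tag{3}$$
Let $T$ be an integer, sufficiently large in terms of $s$ and $\lambda$. Set $L=sT$ and $\Lambda=\lceil\sqrt{\ln T}\rceil$. The *codebook* $\mathcal J$ consists of all pairs $j=(\alpha^j,\beta^j)\in\mathbb Z^T\times\mathbb Z^T$ with
$$\|\alpha^j\|_\infty\le\lambda H,\qquad\|\beta^j\|_\infty\le\lambda\Lambda,\qquad\|\alpha^j\|_1+\|\beta^j\|_1\le\lambda T.$$

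**Lemma 1.** For large $T$ there are sets $S_j\subseteq[1,L]$, $j\in\mathcal J$, with $|S_j|\le16T$ and the following property. If $t_0\in\mathbb Z$ and $\mathcal O\subset\mathbb Z$ has $|\mathcal O|<L/(8\lambda)$, then fewer than $s^2$ pairs $(j,t)\in\mathcal J\times[t_0,t_0+3L)$ satisfy $t+S_j\subseteq\mathcal O$.

*Proof:* See Appendix A.

The input vector has scalar components $\nu,\omega,\phi,\psi,\chi$ and $c^j$, $j\in\mathcal J$, together with auxiliary components defined below. The first five drive two modes:
$$z_{k+1}=a(z_k-\nu_k-\omega_k)+w_k^z,\qquad z'_{k+1}=a(z'_k-\phi_k-\psi_k-\chi_k)+w_k^{z'}. \tag{4}$$
The mode $z'$ is needed only to treat rollout with short horizons.

We say that a component $f$ *requires* a set $S\subseteq[1,L]$ if, for each $i\in S$, the plant has an auxiliary input $f^{(i)}$ and a *residual* $f_k-f^{(i)}_{k+i}$. We impose four requirements:

- $\omega$ requires $[1,H-1]$;
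- $c^j$ requires $S_j$;
- $\phi$ requires $[H,L]$;
- $\psi$ requires $\{H,H+1\}$.

There are two further residuals:
$$\nu_k-\sum_{j\in\mathcal J}\sum_{i=1}^T\alpha^j_i\,c^j_{k+is},\qquad \omega_k-\sum_{j\in\mathcal J}\sum_{i=1}^T\beta^j_i\,c^j_{k+is}. \tag{5}$$
Collect all residuals in a vector $\Delta_k=F(u_k,\dots,u_{k+L})$, where $F$ is linear. If $f$ requires $S$, then
$$\delta_{k+i}=0\text{ for some }i\in S\cup\{0\}\quad\Longrightarrow\quad|f_k|\le\|\Delta_k\|. \tag{6}$$

The state is $x=(z,z',\zeta)$, where the shift register $\zeta$ stores the last $L+1$ input vectors. Put $W=9L^3|\mathcal J|^2$, and choose $\eta\in(0,1]$ sufficiently small after all other parameters. Take
$$\theta=1,\quad \bar x_0=0,\quad C=I,\quad\Omega_v=\eta I,\quad\Omega_w=\operatorname{diag}(1/s,\,1/s,\,\eta I),$$
with the stationary initial covariance. Define $Q$ and $R$ by the stage cost
$$s^{-3}(z^2+z'^2+\psi^2)+T\|c\|^2+\sqrt W\chi^2+W\|F\zeta\|^2+\eta(\|x\|^2+\|u\|^2). \tag{7}$$

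The register is nilpotent and controllable, and the two unstable modes have separate inputs. Hence Assumption 1 holds. Since $C=I$ and the only eigenvalues are $0$ and $a$, the hypotheses of [5, Th. 1] also hold for every $p$.

### B. Conversion to a Committed Policy

The conversion splits the innovations into two parts. One is handled by linear feedback on a fixed schedule. The other is known at the start of most blocks, so the original policy can be simulated on it in advance.

Fix an instance, a horizon $h$ and a policy $\mu$ of finite cost. Fix numbers $D>J_c(\mu)-\operatorname{tr}(Q\Sigma)$ and $r>J_r(\mu)$.

For $g=(g_0,\dots,g_{N-1})$ and $u=(u_0,\dots,u_{2N-1})$, solve (1) with $\bar x_0=0$ and with $g_k=0$ for $k\ge N$. Let $\mathcal T$ be the linear space of pairs $(g,u)$ for which $\hat x_{2N}=0$. Define the linear map
$$\Psi(g,u)=\bigl(Q^{1/2}\hat x_k,\ R^{1/2}u_k\bigr)_{k<2N}.$$

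**Lemma 2.** There are a multiple $N$ of $h$ and causal measurable maps $g\mapsto U(g)$ and $g\mapsto\mathcal D(g)\subseteq[0,2N)$ such that $(g,U(g))\in\mathcal T$ and $U(g)$ vanishes outside $\mathcal D(g)$. For standard Gaussian $g$,
$$\mathbb E\|\Psi(g,U(g))\|^2\le ND,\qquad\mathbb E|\mathcal D(g)|\le Nr .$$

*Proof:* See Appendix B.

**Lemma 3.** For every $\rho\in(0,1)$ there are a set $\mathcal S\subseteq[0,2N)$ and causal matrices $Y,K$, with $Y$ square, such that $(Yf,Kf)\in\mathcal T$ and $Kf$ vanishes outside $\mathcal S$ for every $f$. Moreover, with $Zf=\Psi(Yf,Kf)$,
$$|\mathcal S|\le2N(r+2\rho),\qquad\|Y\|\le1,\qquad\det Y\ge\rho^{3Nr},\qquad\|Z\|_F^2\le6ND .$$

*Proof:* See Appendix C.

Fix $b>0$ and $M\in\mathbb N$. Let $Y_\ell$ be the diagonal submatrix of $Y$ belonging to block $\ell$ of $[0,N)$. Call the block *good* if $\det Y_\ell\ge e^{-b}$. Since $\|Y_\ell\|\le1$, a good block has $\|Y_\ell^{-1}\|\le e^b$. Since $\det Y=\prod_\ell\det Y_\ell$, the fraction of blocks that are not good is at most
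$$\epsilon=3hr\ln(1/\rho)/b .$$

Repeat the interval $[0,N)$ periodically over $\mathbb Z$, and call each repetition an *episode*. Take $M$ copies of this pattern, shifted by multiples of $h$. Averaging over independent uniform shifts shows that, for some shifts, the blocks that are good in no copy have density at most $\epsilon^M$. Leave those blocks *unassigned*. Assign every other block to the first copy in which it is good.

*Construction 1.* Put $g_k=0$ for $k<0$ and $\kappa=2\sqrt Me^b$.

1. On each block assigned to copy $m$, let $f^m=Y_\ell^{-1}g$, where $\ell$ is the position of the block in its episode. Let $f^m=0$ elsewhere. In each episode of copy $m$, apply the input $Kf^m$ and define $g^m=Yf^m$.
2. Let $\tilde g=g-\sum_mg^m$. Let $V_i$ be the covariance of its restriction $\tilde g^{[i]}$ to $[iN,(i+1)N)$. Appendix E shows that $V_i\preceq\kappa^2I$. Draw independent vectors $\xi_i\sim\mathcal N(0,\kappa^2I-V_i)$ in advance, and put $g_i^\pm=(\tilde g^{[i]}\pm\xi_i)/\kappa$.
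3. Starting at time $iN$, add the input $\frac\kappa2\bigl(U(g_i^+)+U(g_i^-)\bigr)$. In the first $n_x$ steps, also add an input that steers $\bar x_0$ to zero.
4. Open the first $n_x$ times, all unassigned blocks, and the corresponding translates of $\mathcal S$ and of $\mathcal D(g_i^\pm)$.

## IV. Performance Limits and Guarantees

The first theorem describes the plant of Section III-A.

**Theorem 1.** For all integers $2\le\lambda\le s$, the instance of Section III-A has the following properties.

(i) Some policy has $J_c\le C_0/s$ and $J_r\le C_0/s$.

(ii) $J_h^*\ge1/(200\lambda)$ for every $h\ge H$.

(iii) $J(\mu^{\rm ro}_{h,p})\ge1/(200\lambda)$ for every $p\in\mathbb N$ and every positive multiple $h$ of $p$.

*Proof:* See Appendix D.

The second theorem applies to every instance. Its constants do not depend on the plant.

**Theorem 2.** Under Assumption 1, let $\mu$ be a policy with $J_r(\mu)\le r$. For all $h,M\in\mathbb N$, $b>0$ and $\rho\in(0,1)$,
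$$J_h^*\le28Me^{2b}J_c(\mu)+\theta\left[2(M+1)r+4M\rho+\Bigl(\frac{3hr\ln(1/\rho)}{b}\Bigr)^{M}\right]. \tag{8}$$

*Proof:* See Appendix E.

Together they give the main result.

**Theorem 3.** Over instances satisfying Assumption 1, the following bounds hold.

(i) For $h\ge2$,
$$\frac1{C_1}\,\frac h{\ln h}\le\Gamma(h)\le90\,\frac h{\ln h}.$$

(ii) For $h\ge1$ and $0<r\le1/2$,
$$\frac1{800}\,r^{-1+C_1/(hr)}\le\Gamma(h,r)\le28\,\lceil\log_2(1/r)\rceil\;r^{-1+1/(1+12hr)}.$$

(iii) If, in addition, $\vartheta=hr\ln(1/r)<1$, then
$$\Gamma(h,r)\le28e^6\left\lceil\frac{\ln(1/r)}{\ln(1/\vartheta)}\right\rceil .$$

*Proof:* See Appendix F.

**Remark 1.** The upper bounds concern the best committed policy. They give no efficient way to compute it, and Theorem 1(iii) shows that the rollout policy of [5], [6] does not attain them. The lower bounds use state and input dimensions that grow extremely fast with $s$. We do not claim that they hold in a fixed dimension.

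## V. Illustrative Example

Take $\lambda=2$ in Theorem 1, and let $J^{\rm per}$ be the infimum of the cost of periodic control over all periods. A periodic policy is $h$-committed for every $h$, so $J^{\rm per}\ge1/400$. Period one is ordinary LQG control, which minimizes $J_c$. Hence $J^{\rm per}\le1+C_0/s\le5/4$ for large $s$. Since $J^*\le2C_0/s$, we obtain the following.

**Corollary 1.** For every $\varepsilon>0$ there is an instance, satisfying the hypotheses of [5, Th. 1] for every $p$, such that
$$J^*\le\varepsilon J^{\rm per}\qquad\text{and}\qquad\inf_{h,p}J(\mu^{\rm ro}_{h,p})\ge J^{\rm per}/500 .$$

Thus the comparison with periodic control in [5], [6] can be tight up to a constant for all horizons at once, even when an arbitrarily large improvement is available.

Theorem 3 and (2) also show how often a schedule must be revised. As $r\to0$, with $\varepsilon,\tau>0$ fixed:

| Horizon | Worst-case price $\Gamma(h,r)$ |
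|---|---|
| $h\le r^{-1+\varepsilon}$ | bounded in terms of $\varepsilon$ alone |
| $h\le1/(r\ln(1/r))$ | $O(\ln(1/r))$ |
| $h\sim\tau/r$ | between $r^{-1+C_1/\tau+o(1)}$ and $r^{-12\tau/(1+12\tau)-o(1)}$ |
| $h\ge\ln(1/r)/r$ | $\Theta(1/r)$ |

The exponent of the price therefore tends to zero as $\tau\to0$ and to one as $\tau\to\infty$.

## VI. Conclusion

Under Assumption 1, fixing actuation times in blocks of length $h$ has worst-case price $\Theta(h/\log h)$. The transition from a small loss to the largest possible one occurs when a block lasts about as long as the mean time between actions. For long horizons, improving the worst case of rollout requires revising the schedule more often. For short horizons, it requires changing the feedback gains derived from the periodic base policy. It remains open how small the dimension of the examples can be, and whether the upper bound can be attained efficiently.

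## Appendix

### A. Proof of Lemma 1

Counting signs and absolute values gives
$$|\mathcal J|\le2^{2T}\binom{(\lambda+2)T}{2T}\le\bigl(e(\lambda+2)\bigr)^{2T}\le\lambda^{7T}.$$
Let each $S_j$ consist of $n=16T$ independent uniform points of $[1,L]$, and put $q=1/(8\lambda)$. By translation, take $t_0=0$.

Among any $s^2$ pairs $(j,t)$, there are $s$ with distinct $j$ or $s$ with the same $j$. It suffices to show that, with positive probability, the translates $t+S_j$ in every such family of $s$ pairs cover at least $qL$ points.

*Distinct $j$.* Reveal the $sn$ translated points one at a time. Call a step *wasted* if the union so far has fewer than $qL$ points and already contains the new point. This has conditional probability at most $q$.

If the final union has fewer than $qL$ points, at least half of the steps are wasted. The probability of this is at most $2^{sn}q^{sn/2}\le\lambda^{-8sT}$. There are at most $(3L\lambda^{7T})^s$ such families.

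*Equal $j$.* Reveal the $n$ points of $S_j$ one at a time. Each produces $s$ distinct translated points. Call a step wasted if the union so far has fewer than $qL$ points and contains at least half of the new ones. By Markov's inequality, this has conditional probability at most $2q$.

If the final union has fewer than $qL$ points, fewer than $2qL/s\le n/2$ steps are not wasted. The probability of this is at most $2^n(2q)^{n/2}=\lambda^{-8T}$. There are at most $\lambda^{7T}(3L)^s$ such families.

Both union bounds tend to zero as $T\to\infty$. ∎

### B. Proof of Lemma 2

By controllability, a linear deadbeat input steers any state of the noise-free system to zero in $n_x$ steps. Let $u^0$ be this input for $\bar x_0$, and let $N\ge n_x$.

For $k<N$, let $U_k(g)$ be the input of $\mu$ minus $u^0_k$. From time $N$ on, use the deadbeat input for the state then reached. Let $\mathcal D(g)$ consist of $[0,n_x)$, $[N,N+n_x)$, and the times before $N$ opened by $\mu$.

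For $n_x\le k<N$, the resulting state equals the estimate $\hat x_k$ under $\mu$. At time $N$ it equals $\mathbb E[\hat x_N\mid g_0,\dots,g_{N-1}]$. Since $Q\succ0$ and $J_c(\mu)<\infty$, we have $\sum_{k<N}\mathbb E\|\hat x_k\|^2=O(N)$. Hence $\mathbb E\|\hat x_N\|^2$ is bounded along some infinite sequence of multiples of $h$.

Along that sequence, the modifications add $O(1)$ to the expected cost and to the number of open times. The strict inequalities defining $D$ and $r$ give the claim for large $N$. ∎

### C. Proof of Lemma 3

We use the entropy chain rule, the fact that conditioning reduces entropy, and the fact that a Gaussian law maximizes entropy for a given covariance [13]. Put
$$\mathcal H=Nr\ln(1/\rho),\qquad\gamma=\mathcal H/(ND),\qquad d=Nn_y .$$

*Step 1: Choice of the schedule.* Let $\mathcal B$ contain each point of $[0,2N)$ independently with probability $\rho$, independently of $g$. Put $\mathcal R=\mathcal D(g)\cup\mathcal B$. Given $g$, the relative entropy of the law of $\mathcal R$ with respect to that of $\mathcal B$ is $|\mathcal D(g)|\ln(1/\rho)$. The mutual information between $g$ and $\mathcal R$ is therefore at most $\mathcal H$.

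For a set $\mathcal S$ with $\mathbb P(\mathcal R=\mathcal S)>0$, write $\mathbb E_{\mathcal S}$ for expectation given $\mathcal R=\mathcal S$. Let $\mathrm{KL}_{\mathcal S}$ be the relative entropy of the conditional law of $g$ with respect to $\mathcal N(0,I)$. Let $D_{\mathcal S}=\mathbb E_{\mathcal S}\|\Psi(g,U(g))\|^2$. Then
$$\mathbb E[2\,\mathrm{KL}_{\mathcal R}+\gamma D_{\mathcal R}]\le3\mathcal H,\qquad\mathbb E|\mathcal R|\le N(r+2\rho).$$
Each of these two nonnegative variables exceeds twice its bound with probability less than $1/2$. We can thus fix $\mathcal S$ with
$$2\,\mathrm{KL}_{\mathcal S}+\gamma D_{\mathcal S}\le6\mathcal H,\qquad|\mathcal S|\le2N(r+2\rho). \tag{9}$$

*Step 2: Regression.* The conditional law of $g$ has a bounded density and finite second moments. Put
$$e_k=g_k-\mathbb E_{\mathcal S}[g_k\mid g_0,\dots,g_{k-1}],\qquad\Xi_k=\mathbb E_{\mathcal S}[e_ke_k^\top]\succ0 .$$
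The entries of $\bar e=(\Xi_k^{-1/2}e_k)_{k<N}$ are orthonormal under $\mathbb E_{\mathcal S}$. Define
$$Y_0=\mathbb E_{\mathcal S}[g\bar e^\top],\qquad K_0=\mathbb E_{\mathcal S}[U(g)\bar e^\top],\qquad Z_0=\mathbb E_{\mathcal S}[\Psi(g,U(g))\bar e^\top].$$

Since $e_i$ is orthogonal to every square-integrable function of $g_0,\dots,g_{i-1}$, the matrices $Y_0$ and $K_0$ are causal. The diagonal submatrices of $Y_0$ are $\Xi_k^{1/2}$. By linearity, $(Y_0f,K_0f)\in\mathcal T$ and $Z_0f=\Psi(Y_0f,K_0f)$. On the conditioning event, $\mathcal D(g)\subseteq\mathcal S$, so $K_0f$ vanishes outside $\mathcal S$.

Bessel's inequality gives $\|Y_0\|_F^2\le\mathbb E_{\mathcal S}\|g\|^2$ and $\|Z_0\|_F^2\le D_{\mathcal S}$. The differential entropy of the conditional law of $g$ is at most $\frac12\sum_k\ln\det(2\pi e\,\Xi_k)$. Consequently,
$$2\,\mathrm{KL}_{\mathcal S}\ge\|Y_0\|_F^2-d-2\ln\det Y_0. \tag{10}$$

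*Step 3: Normalization.* Let $X=Y_0^\top Y_0+\gamma Z_0^\top Z_0$. Take the Cholesky factorization $X^{-1}=PP^\top$, with $P$ lower triangular and of positive diagonal. Put $(Y,K,Z)=(Y_0P,K_0P,Z_0P)$. This preserves causality, membership in $\mathcal T$ and the support condition. It also gives
$$Y^\top Y+\gamma Z^\top Z=I,$$
so $\|Y\|\le1$. By $\ln\det X\le\operatorname{tr}X-d$, (10) and (9),
$$-2\ln\det Y=-2\ln\det Y_0+\ln\det X\le2\,\mathrm{KL}_{\mathcal S}+\gamma D_{\mathcal S}\le6\mathcal H .$$
Finally,
$$\gamma\|Z\|_F^2=\operatorname{tr}(I-Y^\top Y)\le-2\ln\det Y\le6\mathcal H,$$
which gives $\|Z\|_F^2\le6ND$. ∎

### D. Proof of Theorem 1

For $k\ge0$, the register satisfies
$$F\zeta_{k+L+1}=\Delta_k+\varpi_k, \tag{11}$$
where $\varpi_k$ is a fixed linear function of the register noise. Thus $W\,\mathbb E\|\varpi_k\|^2\to0$ as $\eta\to0$, uniformly in $k$ and in the policy.

**Part (i).** At time $is$, let $m_i$ be an integer nearest to the measurement $y^z_{is}$ of $z_{is}$. Set $\nu=m_i$ if $|m_i|\le\lambda H$, and set $\omega=m_i$ otherwise. At the same time, set $\psi$ equal to the measurement of $z'$. All other values of $\nu,\omega,\phi,\psi,\chi$ are zero. Then
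$$y^z_{(i+1)s}=\lambda(y^z_{is}-m_i)+\tilde w_i,$$
where $\tilde w_i$ is centered Gaussian with variance at most $\lambda^2+\eta(1+\lambda^2)\le3\lambda^2$. Hence
$$|m_{i+1}|\le\lambda+|\tilde w_i|. \tag{12}$$

At each time $t=L,2L,\dots$, let $m$ be the vector of the preceding $T$ values $m_i$, and put
$$n=\max\bigl\{1,\ \lceil\|m\|_1/(\lambda T)\rceil,\ \lceil\|m\|_\infty/(\lambda\Lambda)\rceil\bigr\}.$$
The pair $\bigl((\nu_{t-is})_{i=1}^T,(\omega_{t-is})_{i=1}^T\bigr)$ is a sum of $n$ codewords. To see this, write it as a list of $\|m\|_1$ signed unit vectors, ordered by coordinate, and deal them cyclically into $n$ piles. Each pile satisfies the three constraints defining $\mathcal J$.

Let $c^j_t$ be the multiplicity of codeword $j$ in this sum, and let $c=0$ at all other times. Set every auxiliary input so that its residual vanishes. Open exactly the times with nonzero input. Then $\Delta_k=0$ for all $k$.

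In the following estimates, the constants are absolute and we disregard the first $L$ steps. For $T$ standard Gaussian variables with any dependence, the expected maximum of their squares is $O(\ln T)$. Thus (12) gives $\mathbb En^2=O(1)$. By Markov's inequality, it also gives $\mathbb P(|m_i|>\lambda H)\le3/H$. Therefore
$$J_r\le\frac{3+H\cdot(3/H)}{s}+\frac{16T\,\mathbb En}{L}=O(1/s).$$

The second moments of $z,z'$ and $\psi$ are $O(\lambda^2)$, so the first term of (7) contributes $O(1/s)$. The second contributes at most $T\,\mathbb En^2/L=O(1/s)$, and the third is zero. The long-run second moments of $x$ and $u$ are bounded uniformly in $\eta\le1$. With (11), this makes the last two terms at most $1/s$ for small $\eta$. This proves (i).

**Part (ii).** Fix $h\ge H$, an $h$-committed policy, and $t_0\ge0$. Define
$$\mathcal C=\sum_{k=t_0}^{t_0+4L-1}\Bigl[\delta_k+s^{-3}(z_k^2+z_k'^2)+T\|c_k\|^2+\sqrt W\chi_k^2+W\|\Delta_k\|^2\Bigr]$$
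and the event $\mathcal E=\{\mathcal C<L/(8\lambda)\}$. We will show that, for $T$ large in terms of $s$ and $\lambda$ alone,
$$\mathbb P(\mathcal E)\le1/2. \tag{13}$$

This suffices. It gives $\mathbb E\mathcal C/(4L)\ge1/(64\lambda)$ for every $t_0$. By (11), $\|F\zeta_{k+L+1}\|^2\ge\frac12\|\Delta_k\|^2-\|\varpi_k\|^2$. Summing over consecutive windows yields
$$J\ge\frac1{128\lambda}-W\,\mathbb E\|\varpi_0\|^2\ge\frac1{200\lambda}$$
for small $\eta$.

*Step 1: Low cost bounds the inputs.* On $\mathcal E$, the window has fewer than $L/(8\lambda)$ open times, and $\|\Delta_k\|\le\sqrt{L/W}=1/(3L|\mathcal J|)$ throughout it.

Consider the pairs $(j,t)$ with $t\in[t_0,t_0+3L)$. By Lemma 1, fewer than $s^2$ of them have $t+S_j$ entirely open. Apply the Cauchy–Schwarz inequality to these pairs and (6) to the others:
$$\sum_{j\in\mathcal J}\ \sum_{t=t_0}^{t_0+3L-1}|c^j_t|\le s\sqrt{\frac L{16T}}+1\le s^{3/2}.$$
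By (5) and $\lambda\le s$, it follows that
$$|\nu_k|\le Hs^{5/2}+1,\qquad|\omega_k|\le\Lambda s^{5/2}+1\qquad(t_0\le k<t_0+2L). \tag{14}$$

*Step 2: The input $\omega$ is often unavailable.* Starting at the beginning of each block, mark $\lfloor h/H\rfloor$ consecutive intervals of length $H$. Successive marked intervals start less than $2H$ apart. Hence at least $L/(2H)-2$ of them lie in $[t_0,t_0+L)$, and we consider only those.

Call such an interval *sparse* if it has fewer than $H/2$ open times. On $\mathcal E$, at most $L/(8H)$ intervals are not sparse. So at least $L/(4H)$ are sparse when $T$ is large.

If $[k,k+H)$ is sparse and $0\le i<H/2$, then $[k+i,k+H)$ contains a closed time. By (6), on $\mathcal E$,
$$|\omega_{k+i}|\le1\qquad(0\le i<H/2). \tag{15}$$

*Step 3: Low cost excludes large disturbances.* Put
$$X_k=\sum_{i=0}^{H-1}a^{-i-1}w^z_{k+i},\qquad\tilde X_k=\sum_{i=H}^{L-1}a^{-i-1}w^z_{k+i}.$$
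Iterating (4) gives
$$z_k+X_k=-\tilde X_k+\lambda^{-T}z_{k+L}+\sum_{i=0}^{L-1}a^{-i}(\nu_{k+i}+\omega_{k+i}). \tag{16}$$
We bound the three terms on the right.

By (3), $\tilde X_k$ has variance at most $2s^{-32}$. The Gaussian tail bound gives $\mathbb P(|\tilde X_k|>\Lambda/(8\sqrt s))\le2T^{-2}$. Thus, outside an exceptional event of probability at most $2s/T$, we have $|\tilde X_k|\le\Lambda/(8\sqrt s)$ for all $k\in[t_0,t_0+L)$.

On $\mathcal E$, the second term has magnitude at most $\lambda^{-T}\sqrt{s^3L}\le1$ for large $T$.

On $\mathcal E$, if $[k,k+H)$ is sparse, then (3), (14) and (15) bound the magnitude of the third term by
$$2s(Hs^{5/2}+2)+2s^{7/2}a^{-H/2}\Lambda\le2s(Hs^{5/2}+2)+\frac\Lambda{8\sqrt s}.$$

As $T\to\infty$, we have $\Lambda\to\infty$ while $s$ and $H$ stay fixed. Hence, for large $T$, on $\mathcal E$ and outside the exceptional event, every sparse interval $[k,k+H)$ satisfies
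$$|z_k+X_k|<\frac\Lambda{2\sqrt s}. \tag{17}$$

*Step 4: Large disturbances occur.* Let $\mathcal G_k=\sigma(x_0,w_0,\dots,w_{k-1},v_0,\dots,v_k)$. A marked interval $[k,k+H)$ lies inside one block. By commitment, whether it is sparse is $\mathcal G_k$-measurable, as is $z_k$.

The variable $X_k$ is independent of $\mathcal G_k$ and is $\mathcal G_{k+H}$-measurable. It is centered Gaussian with standard deviation at least $1/(2\sqrt s)$. Given $\mathcal G_k$, inequality (17) therefore fails with probability at least
$$q_T=\mathbb P(\mathcal N(0,1)\ge\Lambda)=T^{-1/2-o(1)}.$$
The sparse intervals are disjoint and start at stopping times. Conditioning successively at those times gives
$$\mathbb P(\mathcal E)\le\frac{2s}T+(1-q_T)^{L/(4H)}.$$
Since $L=sT$, the right side tends to zero. This proves (13) and (ii).

**Part (iii).** By (ii), we may assume $h<H$. We first show that rollout always satisfies
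$$|\psi_k|\le\max\{|\phi_k|,|\chi_k|\}. \tag{18}$$

At an open time $k$, rollout applies the first input of a noise-free infinite-horizon LQ problem started at $\hat x_k$. That problem allows inputs at the selected times of the current block and at multiples of $p$ afterwards. For $i\ge H$, it thus allows an input at $k+i$ exactly when $p$ divides $k+i$.

Consider $\phi_k,\psi_k,\chi_k$ and the auxiliary inputs paired with them. Apart from their own quadratic costs and residuals, they enter this problem only through $\phi_k+\psi_k+\chi_k$. Minimizing over those auxiliary inputs leaves a cost
$$e_\phi\phi_k^2+e_\psi\psi_k^2+e_\chi\chi_k^2$$
with positive coefficients. Optimality for a fixed sum gives $e_\phi\phi_k=e_\psi\psi_k=e_\chi\chi_k$. The last term of (7) gives each input a total weight $(L+2)\eta$.

- If $p=1$, every auxiliary input is available. Then $e_\phi\le(L+1)(L+2)\eta\le s^{-3}\le e_\psi$ for small $\eta$.
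- If $p\ge2$, one of the times $k+H$ and $k+H+1$ is unavailable. Then $e_\psi\ge W\ge\sqrt W+1\ge e_\chi$ for small $\eta$.

This proves (18).

Now work on $\mathcal E$ with $t_0\le k<t_0+2L$. We have $\chi_k^2\le L/\sqrt W\le1$. The interval $[k+H,k+L]$ contains a closed time, so $|\phi_k|\le1$ by (6). By (18), the total input to $z'$ has magnitude at most $3$.

Apply (16) to $z'$ on the $\lfloor L/H\rfloor$ consecutive intervals of length $H$ starting at $t_0$. Its input term is at most $6s$ in magnitude. So the analogue of (17) holds on all these intervals, outside an exceptional event of probability at most $2s/T$. The intervals are deterministic, so Step 4 applies without any use of commitment. This gives (13), and hence (iii). ∎

### E. Proof of Theorem 2

We may assume $J_c(\mu)<\infty$ and, by continuity of the bound, $r>J_r(\mu)$. We analyze Construction 1.

*The construction is well defined.* Let $\Pi_m$ restrict a signal to the blocks assigned to copy $m$. These restrictions have disjoint supports. For every square-summable $g$,
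$$\Bigl\|\sum_mg^m\Bigr\|\le e^b\sum_m\|\Pi_mg\|\le\sqrt Me^b\|g\|.$$
The linear map $g\mapsto\tilde g$ therefore has norm at most $\kappa$, so $V_i\preceq\kappa^2I$. Each of $g_i^+$ and $g_i^-$ is standard Gaussian, and Lemma 2 applies to it. Their dependence on each other will not matter.

All maps used are causal. Moreover, on each interval $[iN,(i+1)N)$,
$$\sum_mg^m+\tfrac\kappa2(g_i^++g_i^-)=g .$$
By linearity of (1), the estimate is the sum of the corresponding finite trajectories and the deadbeat trajectory from $\bar x_0$.

*The policy is $h$-committed.* Consider a block assigned to copy $m$. On it, $g^m$ equals $Y_\ell Y_\ell^{-1}g=g$ plus a function of earlier blocks. Every other $g^{m'}$ is a function of earlier blocks alone, because $f^{m'}$ vanishes there.

Hence $\tilde g$ is known through the end of the block when the block starts. By causality of $\mathcal D$, all open times in the block are then known too. On an unassigned block, every time is open.

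*Cost.* In one episode, $f^m$ has covariance at most $e^{2b}I$. Its trajectory has expected cost at most $e^{2b}\|Z\|_F^2\le6e^{2b}ND$. The trajectories of different episodes and copies are linear functions of disjoint sets of innovations, so their expected costs add. Their sum has average cost at most $6Me^{2b}D$.

At most four of the trajectories generated by $U$ are active at any time. By the Cauchy–Schwarz inequality and Lemma 2, their scaled sum has average cost at most
$$4\cdot(\kappa/2)^2\cdot2D=8Me^{2b}D.$$
Combining the two sums by $\|x+x'\|^2\le2\|x\|^2+2\|x'\|^2$, and counting open times, gives
$$J_c\le\operatorname{tr}(Q\Sigma)+28Me^{2b}D,\qquad J_r\le2M(r+2\rho)+\epsilon^M+2r .$$

*Removal of the randomization.* The vector $\xi_i$ enters this bound on $J$ only through
$$\sum_\pm\Bigl(2\kappa^2\|\Psi(g_i^\pm,U(g_i^\pm))\|^2+\theta|\mathcal D(g_i^\pm)|\Bigr).$$
Fix $\xi_i$ at a value for which the expectation of this quantity over the innovations is at most its overall mean. The law of $\tilde g^{[i]}$ is the same for all $i\ge1$, so one value serves all these $i$. The resulting deterministic policy is $h$-committed and obeys the same bound on $J$. Letting $D$ decrease to $J_c(\mu)-\operatorname{tr}(Q\Sigma)$ proves (8). ∎

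### F. Proof of Theorem 3

**Part (i).** Take any policy $\mu$ and any $r>J_r(\mu)$, and put $\rho=hr/\ln h$. If $\rho\ge1$, then (2) gives $J_h^*\le J_c(\mu)+\theta\rho$. Otherwise, (8) with $M=2$ and $b=\frac14\ln h$ gives
$$J_h^*\le56\sqrt h\,J_c(\mu)+\theta\bigl[6r+8\rho+144\rho^2\ln^2(1/\rho)\bigr].$$
We have $\sqrt h\le h/\ln h$, $r\le\rho/e$ and $\rho\ln^2(1/\rho)\le4/e^2$. In both cases,
$$J_h^*\le90\,\frac h{\ln h}\bigl(J_c(\mu)+\theta r\bigr).$$
Let $r$ decrease to $J_r(\mu)$ and take the infimum over $\mu$.

For the lower bound, take $\lambda=2$ and $s=\lfloor h/(25\ln h)\rfloor$. If $s\ge2$, then $H\le h$ by (3), and Theorem 1 gives $\Gamma(h)\ge s/(800C_0)$. The finitely many remaining $h$ are covered by $\Gamma(h)\ge1$.

**Part (ii).** In (8), take
$$\rho=r^{1/(1+12hr)},\qquad b=6hr\ln(1/\rho),\qquad M=\lceil\log_2(1/r)\rceil .$$
Then $e^{2b}=\rho/r$. The last term in the bracket is $2^{-M}\le r\le\rho$, so the bracket is at most $9M\rho$. Hence $\Gamma(h,r)\le28M\rho/r$.

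For the lower bound, take $s=\lceil C_0/r\rceil$ and $\lambda=\lceil s^{17s/h}\rceil\ge2$. If $\lambda\le s$, then $H\le h$ by (3), and Theorem 1 gives
$$\Gamma(h,r)\ge\frac1{400\lambda r}.$$
If $\lambda>s$, the same inequality follows from $\Gamma(h,r)\ge1$. The latter is seen by letting $\theta\to0$ for a scalar plant with $A=0$, where never acting is optimal. Finally, $\lambda\le2s^{17s/h}\le2r^{-C_1/(hr)}$ for a sufficiently large absolute constant $C_1$.

**Part (iii).** In (8), take $\rho=r$, $b=3$ and $M=\lceil\ln(1/r)/\ln(1/\vartheta)\rceil$. The last term in the bracket is $\vartheta^M\le r$, so the bracket is at most $9Mr$. Hence $\Gamma(h,r)\le28e^6M$. ∎

## References

[1] M. Nagahara, D. E. Quevedo, and D. Nešić, "Maximum hands-off control: A paradigm of control effort minimization," *IEEE Trans. Autom. Control*, vol. 61, no. 3, pp. 735–747, 2016.

[2] D. Antunes and W. P. M. H. Heemels, "Rollout event-triggered control: Beyond periodic control performance," *IEEE Trans. Autom. Control*, vol. 59, no. 12, pp. 3296–3311, 2014.

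[3] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," in *Proc. IEEE Conf. Decis. Control*, 2002.

[4] M. Thelander Andrén, B. Bernhardsson, A. Cervin, and K. Soltesz, "On event-based sampling for LQG-optimal control," arXiv:1703.10489, 2017.

[5] S. Nishida and K. Okano, "Event-based control via sparsity-promoting regularization: A rollout approach with performance guarantees," in *Proc. Amer. Control Conf.*, 2026; arXiv:2509.24799.

[6] S. Nishida and K. Okano, "Linear quadratic control with event-based control actions: Performance beyond periodic control," arXiv:2611.27416, 2026.

[7] S. Trimpe, "Predictive and self triggering for event-based state estimation," arXiv:1609.07534, 2016.

[8] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," *IEEE Trans. Autom. Control*, vol. 65, no. 3, pp. 925–940, 2020.

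[9] T. Tanaka, P. Mohajerin Esfahani, and S. K. Mitter, "LQG control with minimum directed information: Semidefinite programming approach," *IEEE Trans. Autom. Control*, vol. 63, no. 1, pp. 37–52, 2018.

[10] V. Pacelli and E. A. Theodorou, "Fundamental limits for sensor-based control via the Gibbs variational principle," arXiv:2603.18454, 2026.

[11] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, pp. 413–436, 2004.

[12] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, vol. 10, no. 4, pp. 363–377, 1964.

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
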